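# Vanishing Components Give Fits of Asymptotically Least Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any $m$ points on an $n$-dimensional variety of degree $\Delta$ can be fitted by a subvariety of codimension $c$. For general points, Vanishing Component Analysis (VCA) gives a fit of degree about $\Delta(n!\,m/\Delta)^{c/n}$. We prove that no subvariety does asymptotically better when $n\ge Kc^8$, where $K$ is an absolute constant. The competing subvariety may be singular, reducible and defined by any number of equations. This answers Lehmann's question on the mobility of complete intersection classes in every codimension, once the dimension is polynomially larger. For arbitrary $n$ and $c$ we prove a lower bound with $(n-c)!$ in place of $n!$.

## 1. Introduction

A description of a data set is informative when it is simpler than what arbitrary data would allow. To judge an algebraic description we therefore need to know the simplest algebraic model of unstructured data.

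Livni et al. (2013) proposed describing a sample by the polynomials that vanish on it. Their VCA algorithm finds these polynomials in order of increasing degree. For $m$ general points in $\mathbb R^n$ the first ones have degree $t\approx(n!\,m)^{1/n}$, and $c$ of them define a variety of codimension $c$ and degree about $t^c$.

Equations of least degree need not define a variety of least degree, however. Six general points in $\mathbb P^3$ lie on a twisted cubic, whereas two quadrics through them meet in a quartic. Does VCA miss substantially simpler models on large samples as well?

Perrin (1987) conjectured that complete intersections are asymptotically optimal for curves in $\mathbb P^3$. Lehmann (2016) asked the same question in every dimension and codimension. His bounds leave a gap of $(n!)^{c/n}\approx(n/e)^c$ in the degree. We prove the following:

- If $n\ge Kc^8$, the degree of the VCA fit is optimal up to a factor $1+O(m^{-1/n})$.
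- For all $c<n$, it is asymptotically optimal up to a factor $n^{c^2/n}$.
- Both statements hold for data on an arbitrary irreducible variety.

The proof studies a competing variety through its curve sections. If the variety passes through many general points, these curves have an almost extremal normal bundle. We show that their deformations then extend to rational functions on the surrounding space, where they can be counted.

## 2. Preliminaries and Problem Setup

We work over $\mathbb C$. A property holds for *general* points if it holds on a dense Zariski open set. We write $a_+=\max(a,0)$.

**Definition 1 (Fitting degree).** *Let $U\subset\mathbb P^N$ be an irreducible projective variety. Then $d_c(U,m)$ is the least $d$ such that any $m$ points of $U$ lie on an algebraic subset of $U$ of pure codimension $c$ and degree at most $d$.*

Chow varieties are projective, so the tuples admitting a fit of degree at most $d$ form a closed set. Hence $d_c(U,m)$ is also the least degree of a fit to $m$ general points.

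**Definition 2 (Normal sheaf).** *Let $X$ be smooth and projective, and let $f:X\to\mathbb P^n$ be birational onto its image. Its normal sheaf $\mathcal N$ is $f^*T_{\mathbb P^n}/T_X$ modulo torsion.*

**Definition 3 (Slopes).** *Let $C$ be a smooth projective curve mapped birationally onto a curve of degree $D$. The slope of a bundle on $C$ is $\deg/(D\cdot\mathrm{rank})$, so $\mathcal O(1)$ has slope one. Its slopes, in the plural, are those of its Harder–Narasimhan factors.*

Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $K$ with this property. Let $U$ have dimension $n$ and degree $\Delta$, let $1\le c<n$, and let $m\to\infty$.*

1. *If $n\ge Kc^8$, then*
$$d_c(U,m)=\big(1+O(m^{-1/n})\big)\,\Delta\,(n!\,m/\Delta)^{c/n}.$$
2. *For all $n$ and $c$, this expression is an upper bound, and the same expression with $(n-c)!$ in place of $n!$ is a lower bound.*

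We use three standard facts. The first two can be found in Huybrechts and Lehn (2010, Chapter 3), and the third in Kaveh and Khovanskii (2012).

- **(F1)** A bundle of rank $r$ on $C$ with slopes at most $\ell$ has $h^0\le r(D\ell+1)$ if $\ell\ge0$, and $h^0=0$ if $\ell<0$.
- **(F2)** Largest slopes add under tensor products, and so do smallest slopes.
- **(F3)** Let $M$ be a globally generated line bundle on a projective variety of dimension $q$. Let $A$ be the set of least Taylor exponents of its sections at a smooth point, in graded lexicographic order. Then $M^q\ge q!\,\mathrm{vol}(\mathrm{conv}A)$.

Throughout, $k=n-c$, $q=c+1$ and $D=\delta^c$. Implied constants may depend on $n,c,U$, except in $q^{O(q)}$, where the constant is absolute. In limits as $b\to\infty$, the curve is fixed.

## 3. A Simple but Lossy Bound

Let $C\to P=\mathbb P^q$ be a curve of degree $D$ as in Definition 3, and let $\mu$ be the smallest slope of its normal bundle $\mathcal N$. Since $\mathcal N(-1)$ is globally generated, $\mu\ge1$.

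Near a point of $C$, write the map as $x(z)$ in an affine chart. Choose constant vectors $n_1,\dots,n_c$ giving a basis of $\mathcal N$ there. Substituting $x(z)+\sum u_in_i$ turns a rational function that is regular at the generic point of $C$ into an element of $\mathbb C((z))[[u]]$. Its lowest degree $i$ in $u$ is its *order* along $C$. The terms of that degree are its *initial form*, a rational section of $\mathrm{Sym}^i\mathcal N^\vee$. Regular functions have regular initial forms. The same construction applies to sections of line bundles and to other smooth ambient varieties.

**Lemma 3.1.** *Let $\mathcal G$ have rank $c$ and slopes at least $\mu'>0$, and let $L$ be a line bundle of slope at most $\ell$, where $\ell\ge0$. Then*
$$\sum_{i\ge0}h^0(\mathrm{Sym}^i\mathcal G^\vee\otimes L)\le\frac{D}{\mu'^c}\,\frac{\ell^q}{q!}+O_{D,\mu'}\big((\ell+1)^c\big).$$
*Moreover, a nonzero form of degree $e$ has order at most $e/\mu$ along $C$, and $\mu\le\delta$.*

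*Proof.* By (F1) and (F2), the $i$th term is at most $\binom{i+c-1}{c-1}(D(\ell-i\mu')+1)$ for $i\le\ell/\mu'$ and is zero otherwise. This gives the first two claims. Filtering the forms of degree $e\to\infty$ by their order gives $1\le D/\mu^c$. □

In particular, no nonzero form of degree less than $\mu$ vanishes on $C$. We put
$$\sigma=\delta-\mu\ge0,\qquad \rho=(\delta/\mu)^c.$$

The next lemma is the Grauert–Mülich argument.

**Lemma 3.2.** *Let $f:X\to\mathbb P^n$ be as in Definition 2, and let $\mathcal G$ be torsion-free of rank $r$ on $X$. There is a nonzero torsion-free quotient $\mathcal Q$ of $\mathcal G$ such that, on a general linear curve section $C$, the slopes of $\mathcal Q|_C$ exceed the smallest slope of $\mathcal G|_C$ by at most $r$.*

*Proof.* Consider the incidence variety $I=\{(p,\Pi):f(p)\in\Pi\}$, where $\Pi$ ranges over linear spaces of codimension $\dim X-1$. It is a Grassmann bundle over $X$. On $C=f^{-1}(\Pi)$, the bundle $T_{I/X}$ is a sum of copies of $\Omega_\Pi(1)$, so its slopes are at least $-1$.

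Suppose two consecutive slopes of $\mathcal G|_C$ differ by more than one. Let $\mathcal G_1$ be the corresponding step of the relative Harder–Narasimhan filtration. By (F2), the map $T_{I/X}\otimes\mathcal G_1\to\mathcal G/\mathcal G_1$ given by differentiation vanishes. So $\mathcal G_1$ is constant on the general fiber of $I\to X$ and comes from a saturated subsheaf on $X$. Take the quotient at the last such gap, or $\mathcal Q=\mathcal G$ if there is none. □

**Proposition 3.3.** *Suppose $m$ general points of $\mathbb P^n$ lie on an irreducible variety of codimension $c$ and degree $D$. Then there are a curve $C\to P$ of degree $D$ and a bundle $\mathcal F$ on $C$, of rank $1\le r\le c$ and slopes at most $\mu+c$, such that*
$$rm\le\sum_{\tau\ge0}\binom{\tau+k-2}{\tau}h^0(\mathcal F(-\tau)).\tag{1}$$
*For $k=1$ only the term $\tau=0$ is present. Consequently*
$$m\le\delta^c\mu^k/k!+O(\delta^{n-1})\le\delta^n/k!+O(\delta^{n-1}).\tag{2}$$

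*Proof.* Varieties of given dimension and degree form finitely many families. Thus there is an irreducible family $\mathcal X\to B$ whose $m$-fold fiber product dominates $(\mathbb P^n)^m$. After resolving $\mathcal X$ and shrinking $B$, we may assume that the family is smooth and that its fibers map birationally onto the original varieties.

By generic smoothness, for a general fiber $X$ and general $p_1,\dots,p_m\in X$, the tangent space of $B$ surjects onto $\bigoplus_i\mathcal N_X|_{p_i}$. This map factors through $H^0(\mathcal N_X)$. So every torsion-free quotient $\mathcal Q$ of $\mathcal N_X$ of rank $r$ has $h^0(\mathcal Q)\ge rm$.

Take $\mathcal Q$ from Lemma 3.2, let $C$ be the preimage of a general $\mathbb P^q$, and put $\mathcal F=\mathcal Q|_C$. By Bertini, $C$ is smooth and irreducible. It avoids the loci where these sheaves are not locally free, and $\mathcal N_X|_C$ is its normal bundle in $\mathbb P^q$. The conormal bundle of $C$ in $X$ is $\mathcal O(-1)^{k-1}$, so filtering $H^0(\mathcal Q)$ by order along $C$ gives (1). Then (F1) gives (2). □

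The loss of $n!/k!$ comes from (F1). For a complete intersection, $\mathcal F=\mathcal O(\delta)^c$ has $h^0(\mathcal F(-\tau))\approx c(\delta-\tau)^q/q!$, because its sections come from $P$. We now show that an almost extremal normal bundle forces similar behavior.

## 4. The Extension Procedure

We first extend a single function, by finding a polynomial that vanishes to high order on its graph and factoring it.

**Lemma 4.1.** *Let $j\ge0$, and let $w$ be a rational section of $\mathcal O_C(j)$ with at most $pD$ poles. Let $\Lambda>0$ and $\gamma=\Lambda/(j+5\Lambda)$. Suppose*
$$j+40\Lambda<\mu,\qquad \rho\Big(1+\frac p\Lambda\Big)^q\Big(1-\gamma\Big(\frac{\Lambda}{\Lambda+j}\Big)^q\Big)<1.\tag{3}$$
*Then $w$ is the restriction of a quotient of forms $g/g_1$ with $\deg g_1\le2\Lambda$ and $\deg g=\deg g_1+j$. This extension is unique, and it is linear on any vector space of such $w$.*

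*Proof.* Consider polynomials $\Phi=\sum_{l=0}^b\Phi_l(x)Z^l$, where $\Phi_l$ is a form of degree $\lfloor\Lambda b\rfloor+(b-l)j$. As $b\to\infty$, they form a space of dimension
$$(1+o(1))\frac{b^{q+1}}{q!}\int_0^1(\Lambda+sj)^q\,ds.$$
They are sections of a line bundle on the $\mathbb P^1$-bundle that compactifies the total space of $\mathcal O_P(j)$. On the graph of $w$, this line bundle has slope at most $b(\Lambda+j+p)$.

The normal bundle of the graph surjects onto $\mathcal N$. The kernel receives a nonzero map from the vertical tangent bundle, so it has slope at least $j$. Filter the symmetric powers of the conormal bundle accordingly and apply Lemma 3.1. Vanishing to order $\lceil(1-\gamma)b\rceil$ along the graph then imposes at most
$$(\rho+o(1))\frac{b^{q+1}}{q!}\int_\gamma^1(\Lambda+p+sj)^q\,ds$$
linear conditions. The interval $[0,\gamma]$ carries at least a fraction $\gamma(\Lambda/(\Lambda+j))^q$ of the first integral. So by (3), some $\Phi\ne0$ vanishes to this order.

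For an irreducible factor $\Psi$ of $\Phi$, let $l$ be its degree in $Z$, let $a$ be the degree of its leading coefficient, and let $\nu$ be its order along the graph. Summed over the factors, $a+l(j+3\Lambda)$ is at most $b(j+4\Lambda)=(1-\gamma)b(j+5\Lambda)$. Hence some factor has $\nu\ge1$ and
$$a+l(j+3\Lambda)\le\nu(j+5\Lambda).\tag{4}$$
This gives $l<2\nu$. Also $l\ge1$, since otherwise $\Psi$ would contradict the order bound in Lemma 3.1.

Suppose $\nu\ge2$, and put $\omega=\nu(\nu-1)-(\nu-l)_+^2$. The resultant $\mathrm{Res}_Z(\Psi,\partial_Z\Psi)$ is a nonzero form. We claim that its order along $C$ is at least $\omega$.

Restrict it to a general line through a general point of $C$, with coordinate $s$ vanishing at that point. Write $\Psi=s^e\Psi'$ with $s\nmid\Psi'$. The multiplicity $\nu'$ of $\Psi'$ at the point of the graph satisfies $\nu-e\le\nu'\le l$. The plane curves $\Psi'=0$ and $\partial_Z\Psi'=0$ meet there with multiplicity at least $\nu'(\nu'-1)$. So the resultant has order at least
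$$(\nu-\nu')_+(2l-1)+\nu'(\nu'-1).$$
This is smallest at $\nu'=\min(\nu,l)$, where it equals $\omega$. The claim follows.

By (4), $a\le(\nu-l)j+5\Lambda\nu$. So the degree of the resultant is
$$(2l-1)a+l(l-1)j\le j\omega+5\Lambda\nu(2l-1)\le(j+40\Lambda)\,\omega.$$
For the last step, use $2l-1\le8(\nu-1)$ if $l\ge\nu$, and $\omega=(2l-1)\nu-l^2\ge(2l-1)\nu/2$ if $l<\nu$. This contradicts Lemma 3.1.

Thus $\nu=l=1$, and $\Psi=g_1Z-g$ with $\deg g_1\le2\Lambda$ by (4). For uniqueness and linearity, note that a linear combination of three extensions has a numerator of degree at most $j+6\Lambda<\mu$. If it vanishes on $C$, it is zero. □

The next two lemmas bound the cancellation that can occur when an extension is restricted to $C$.

**Lemma 4.2.** *Consider a space of forms of degree $T$ whose common zeros on $C$ form a divisor $B$ of degree $\xi D$, with $\xi<\mu$. On a resolution of the rational map they define, let $M$ and $H$ be the hyperplane classes of the target and of $P$. Then for all $R\ge T$,*
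$$(M+(R-T)H)^q\le D\,(R-\xi)^q/(\mu-\xi)^c.$$

*Proof.* By continuity we may assume that $R>T$ is rational. Take $b\to\infty$ with $bR$ an integer. Consider products of $b$ of the given forms with a form of degree $b(R-T)$. They span a space of dimension $(M+(R-T)H)^qb^q/q!+o(b^q)$.

At a point of multiplicity $\beta$ in $B$, the substitution $u\mapsto z^\beta u$ makes each given form divisible by $z^\beta$. Hence, in any element of the span, the coefficient of $u^\alpha$ has $z$-order at least $(b-|\alpha|)\beta$. Initial forms are therefore sections of $\mathrm{Sym}^i(\mathcal N(-B))^\vee\otimes\mathcal O(bR)(-bB)$. Apply Lemma 3.1. □

**Lemma 4.3.** *Let $g,g_1$ be coprime forms of degrees $j+y<\mu$ and $y$, where $j\ge1$. If $w=g/g_1$ has at most $pD$ poles on $C$, then*
$$1+\frac yj\le\rho\Big(1+\frac pj\Big)^q+\rho\,\frac y\mu\Big(1+\frac yj\Big)^q.$$

*Proof.* Let $\mathcal A_b$ consist of the sums $\sum_{l\le b}\Phi_lw^l$ with $\Phi_l$ a form of degree $(b-l)j$. This is the part of degree $bj$ of $\mathbb C[x,Z]/(g_1Z-g)$, where $Z$ has weight $j$. So
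$$\dim\mathcal A_b=(1+y/j+o(1))(bj)^q/q!.$$
Multiplying by $g_1^b$ shows that its nonzero elements have order at most $i=\lfloor b(j+y)/\mu\rfloor$.

Fix a point of $C$, and let $\beta$ be the smaller of the orders of $g|_C$ and $g_1|_C$ there. Put $A=\mathbb C[[z]][u]/(u)^{i+1}$. Suppose first that $g_1$ has order $\beta$. Then $w'=w-w(x(z))$ lies in $(u)A[1/z]$, and $g_1w'\in A$. The expansions of elements of $\mathcal A_b$ lie in $A[w']$.

Filter $A[w']$ by degree in $w'$. For $l\ge1$, the $l$th quotient is cyclic and is killed by $g_1$ and by $(u)^{i+1-l}$. Therefore
$$\dim_{\mathbb C}A[w']/A\le\sum_{l=1}^i\beta\binom{i-l+c}{c}=\beta\binom{i+c}{q}.$$
This bounds the number of conditions needed to make an expansion lie in $A$. If $g$ has the smaller order, divide by $w^b$ and argue with $1/w$.

Since $\sum\beta\le yD$, we impose at most $yD\binom{i+c}q$ conditions over all points of $C$. The elements satisfying them have initial forms in $\bigoplus_{i'}H^0(\mathrm{Sym}^{i'}\mathcal N^\vee\otimes L^b)$, where $L$ is $\mathcal O_C(j)$ twisted by the poles of $w|_C$. By Lemma 3.1 they span at most $(\rho+o(1))(b(j+p))^q/q!$ dimensions. Divide by $(bj)^q/q!$ and let $b\to\infty$. □

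We can now extend bundles of small slope. The *rank* of a space of sections is the rank of the subsheaf it generates.

We will use the following estimate. If a torsion-free sheaf of rank $r$ on $P$ splits on a general line with degrees at most $e\ge0$, then
$$h^0\le r\binom{e+q}{q},\tag{5}$$
because its nonzero sections vanish to order at most $e$ at a general point.

**Lemma 4.4.** *Assume that $\sigma\le\delta/(20q)$ and that $\delta$ is large in terms of $c$. Let $\mathcal F'$ be a bundle of rank $r\le c$ and slope $t\le\delta/(700q^6)$, generated by a space of sections $W$. Let $a\ge0$, and suppose that each subspace of $W$ of rank $r'$ has codimension at least $(r-r')a^q/q!$. Then:*

1. *$a\le t+\sigma/3+O(1)$.*
2. *There is a globally generated torsion-free sheaf $\mathcal E$ on $P$, of degree $T\le20q^2t+2$, whose pullback to $C$ modulo torsion is $\mathcal F'$. It satisfies $\mathcal O^r\subset\mathcal E\subset\mathcal O(\mathrm{div}\,g_0)^r$ for a form $g_0$ of degree $T$.*
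3. *Its splitting degrees on a general line are at most $a+\frac{3r}2(t-a+\sigma/3)+O(1)$.*

*Proof.* **Construction.** Use $r$ generically independent elements of $W$ as a frame, so that $W\subset\mathbb C(C)^r$. Let $J$ be the span of the determinants of $r$-tuples from $W$. It contains $1$ and all coordinates of elements of $W$, and its members have at most $rtD$ poles.

Apply Lemma 4.1 with $j=0$ and $\Lambda=10qrt+1$. Condition (3) holds because $\rho\le1.1$ and $1.1\cdot e^{0.1}\cdot0.8<1$. The least common denominator $g_0$ of the extensions of $J$ is the denominator of a general one. So its degree satisfies
$$T\le2\Lambda\le\delta/(33q^4).$$
Since $rT<\mu$, extension commutes with taking determinants.

Let $\mathcal E\subset\mathbb C(P)^r$ be generated by the extension of $W$. The numerators of the extensions of $J$ have no common factor, so $\deg\mathcal E=T$. This proves part 2. Their common zeros on $C$ have degree $\xi D$, where $T=rt+\xi$.

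**Splitting degrees.** Let $e_1\ge\dots\ge e_r$ be the splitting degrees of $\mathcal E$. Lemma 3.2 gives a quotient of some rank $r''$ with splitting degrees at most $e_r+c$. The kernel of $W$ in this quotient has rank at most $r-r''$ on $P$, and hence on $C$. The hypothesis and (5) give $e_r\ge a-2q$. Therefore
$$\theta:=T-r(a-2q)\ge0,\qquad e_1\le a+\theta.$$
We will show that
$$\xi\le(\sigma+\theta)/3+O(1).\tag{6}$$
Since $\theta=r(t-a)+\xi+O(1)$, this yields $0\le\theta\le\frac{3r}2(t-a+\sigma/3)+O(1)$, which proves parts 1 and 3. In proving (6) we may assume $T\ge1$.

**Volume of the determinant system.** Expand the elements of $W$ at a general point of $P$. For an exponent $\alpha$, the leading coefficients of the elements with least exponent $\alpha$ span a subspace $A_\alpha\subset\mathbb C^r$. We have $\sum_\alpha\dim A_\alpha=\dim W$, and $A_\alpha=0$ for $|\alpha|>e_1$.

Take such an element, varying with the base point, and suppose $\alpha_i>0$. Differentiating it with respect to the $i$th coordinate of the base point lowers $\alpha_i$ by one and multiplies the leading coefficient by $-\alpha_i$. So the set $A=\{\alpha:A_\alpha=\mathbb C^r\}$ is closed under lowering coordinates. Its convex hull thus contains a unit cube below each of its points with no zero coordinate.

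Since $|A|\ge\dim W-(r-1)\binom{e_1+q}q$, we get
$$q!\,\mathrm{vol}(\mathrm{conv}A)\ge ra^q-(r-1)e_1^q-O(e_1^{q-1})\ge e_1^q-(rq\theta+O(1))e_1^{q-1}.$$
For each $\alpha\in A$, some determinant has least exponent $r\alpha$. Let $M$ be the class of Lemma 4.2 for the numerators of $J$. By (F3) and $re_1\ge T$,
$$M^q\ge(1-\zeta)T^q,\qquad \zeta=(q^3\theta+O(1))/T\ge0.$$

**Proof of (6).** The class $TH-M$ is effective, so $M^iH^{q-i}\ge(1-\zeta)T^i$ for all $i$. Also $MH^{q-1}=T$, since there is no fixed divisor. Take $R=\delta/8$. In the binomial expansion only terms with $i\ge2$ lose anything, so
$$(M+(R-T)H)^q\ge(1-\chi)R^q,\qquad \chi=\frac{\zeta q^2T^2}{2R^2}\le\frac12.$$
Compare this with Lemma 4.2 and take logarithms:
$$-2\chi\le-8q\xi/\delta+2q(\sigma+\xi)/\delta.$$
Hence $\xi\le\sigma/3+11q^4(T/\delta)\theta+O(1)$, which gives (6). □

## 5. Analysis

We now remove the loss in (2).

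**Theorem 5.1.** *Let $n\ge Kc^8$. If $m$ general points of $\mathbb P^n$ lie on an irreducible variety of codimension $c$ and degree $\delta^c$, then $m\le\delta^n/n!+O(\delta^{n-1})$.*

Take $C$ and $\mathcal F$ from Proposition 3.3, and define the *excess*
$$E(\tau)=h^0(\mathcal F(-\tau))-r(\delta-\tau)_+^q/q!.$$
It vanishes for $\tau>\delta+c$. Put $\epsilon=1/(1000q^6)$. Call an integer $\tau$ *high* if $(1-\epsilon)\delta<\tau\le\delta+c$, and *low* if $1\le\tau\le(1-\epsilon)\delta$.

The next lemma says that high twists have essentially no excess. It also says that excess at a low twist forces a deficit at a high one.

**Lemma 5.2.** *Assume that $\sigma\le\delta/(20q)$ and that $\delta$ is large. There is a constant $K_1=K_1(c)$ such that $G(\tau)=K_1\delta^{q-1}-E(\tau)$ has these properties:*

1. *$G(\tau)\ge0$ for high $\tau$.*
2. *For low $\tau$ and $\tau'=\lfloor\delta-\epsilon\tau/2\rfloor$,*
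$$E(\tau)\le q^{O(q)}(\delta/\tau)^{2q+1}G(\tau').$$

*Proof.* **Part 1.** We may assume $H^0(\mathcal F(-\tau))\neq0$. Choose a nonzero subspace $W$ that maximizes dimension divided by rank, and write this ratio as $a^q/q!$. By maximality, $W$ satisfies the hypothesis of Lemma 4.4. The bundle it generates has slope at most $\mu+c-\tau$, so $a\le\delta-\tau+O(1)$. Hence every subspace of $H^0(\mathcal F(-\tau))$ of rank $r'$ has dimension at most
$$r'(\delta-\tau)_+^q/q!+O(\delta^{q-1}).\tag{7}$$
Choose $K_1$ much larger than the implied constants here and in Lemma 4.4. Then $G(\tau)\ge K_1\delta^{q-1}/2$.

**Part 2.** Put
$$\eta=\tau/\delta,\qquad b=\delta-\tau',\qquad s=q!\,G(\tau')/b^{q-1}.$$
Since $b\ge\epsilon\tau/2$, it suffices to prove
$$E(\tau)\le q^{O(q)}\eta^{-q-2}\delta^{q-1}s.\tag{8}$$
Let $\kappa=(1000q^2)^{-q-4}$. By (F1), $E(\tau)\le2c\delta^q$, so (8) holds if $s>\kappa\eta^{q+2}\delta$. Assume from now on that
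$$s\le\kappa\eta^{q+2}\delta.\tag{9}$$
We have $\tau\ge s\ge K_1/2$, so $O(1)$ terms can be absorbed into $s$ or $\tau$.

*Extending the bundle.* By (7), a subspace of $W=H^0(\mathcal F(-\tau'))$ of rank $r'<r$ has codimension at least
$$(r-r')b^q/q!-G(\tau')\ge(r-r')(b-s)^q/q!>0.$$
So $W$ generates a subsheaf $\mathcal F'\subset\mathcal F(-\tau')$ of full rank, with slope $t\le b-\sigma+c$.

Apply Lemma 4.4 with $a=b-s$. It gives a sheaf $\mathcal E$ and the inequality $t\ge b-s-\sigma/3-O(1)$. Let $pD$ be the length of $\mathcal F(-\tau')/\mathcal F'$, and let $e_1$ be the largest splitting degree of $\mathcal E$. The two bounds on $t$, with parts 2 and 3 of that lemma, give
$$\sigma\le2s,\qquad p\le2cs,\qquad e_1\le b+2cs,\qquad T\le\tau/(200q).\tag{10}$$

*Extending the sections.* Let $v\in H^0(\mathcal F(-\tau))$. For any homomorphism $\phi:\mathcal E\to\mathcal O(T)$, the image $\phi(v)$ is a rational section of $\mathcal O_C(j_0)$ with at most $pD$ poles, where $j_0=\tau'-\tau+T$.

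Take $\Lambda=\tau/(1000q^2)$. By (9) and (10), $j_0+40\Lambda<\mu$ and
$$\log\big(\rho(1+p/\Lambda)^q\big)\le3000q^4\kappa\eta^{q+1}<(\Lambda/\delta)^{q+1}.$$
So (3) holds with $j=j_0$. Apply Lemma 4.1 to the $r$ coordinate maps of $\mathcal E\subset\mathcal O(T)^r$. This extends $v$, linearly and injectively, to a rational section $\tilde v$ of $\mathcal E(\tau'-\tau)$.

Let $Y$ be the pole divisor of $\tilde v$ for general $v$. It bounds the poles of every $\tilde v$. Since $\mathcal O^r\subset\mathcal E$, its degree satisfies
$$y\le T+2c\Lambda\le\tau/(100q).$$

*Improving the bound on $y$.* Outside codimension two, $\mathcal E^\vee(T)=\bigwedge^{r-1}\mathcal E$ is globally generated. So for general $\phi$ and $v$, the pole divisor of $\phi(\tilde v)$ is exactly $Y$. Multiply $\phi(\tilde v)$ by a power of a general linear form to raise its degree to $j=\lfloor\delta-\tau/2\rfloor\ge\delta/3$, and apply Lemma 4.3. By (9) and (10),
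$$\frac yj\ge\frac y\delta\Big(1+\frac\eta2\Big),\qquad \rho\frac y\mu\Big(1+\frac yj\Big)^q\le\frac y\delta\Big(1+\frac\eta4\Big),\qquad \rho\Big(1+\frac pj\Big)^q\le1+\frac{20q^2s}\delta.$$
Hence $y\le80q^2s/\eta$.

*Counting.* All the $\tilde v$ are sections of $\mathcal E^{\vee\vee}(\tau'-\tau)(Y)$. By (5) and (10),
$$h^0(\mathcal F(-\tau))\le r(\delta-\tau+2cs+y+q)^q/q!.$$
Since $2cs+y+q\le\tau$, this gives $E(\tau)\le100q^3\delta^{q-1}s/\eta$, and (8) follows. □

*Proof of Theorem 5.1.* If $\delta$ is bounded, (2) suffices. It also suffices if $\sigma>\delta/(20q)$, because for large $K$
$$\big(1-1/(20q)\big)^k\le n^{-c}\le k!/n!.$$
So we may apply Lemma 5.2. As $q+k-1=n$, inequality (1) becomes
$$rm\le r\frac{\delta^n}{n!}+\frac1{(k-2)!}\sum_{\tau\ge1}\tau^{k-2}E(\tau)+O(\delta^{n-1}).$$

The high twists contribute $O(\delta^{n-1})-\sum_{\text{high}}\tau^{k-2}G(\tau)$ to the sum. A low twist $\tau$ contributes at most
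$$q^{O(q)}(1-\epsilon)^{k-2q-3}\delta^{k-2}G(\tau').$$
Each $\tau'$ arises from at most $4/\epsilon$ low twists and satisfies $\tau'\ge(1-\epsilon/2)\delta$. The deficits at high twists therefore cover all low twists provided that
$$(4/\epsilon)\,q^{O(q)}(1-\epsilon)^{k-2q-3}\le(1-\epsilon/2)^{k-2}.$$
This holds once $k$ exceeds an absolute constant times $q^7\log q$, and so it holds for $n\ge Kc^8$. □

## 6. Related work

The closest work is Lehmann's (2016). Following a suggestion of Debarre et al. (2011), he defines the *mobility* of a cycle class $\alpha$ of codimension $c$ as
$$\mathrm{mob}(\alpha)=\limsup_{s\to\infty}\ n!\,\mathrm{mc}(s\alpha)/s^{n/c}.$$
Here $\mathrm{mc}$ is the largest number of general points that lie on an effective cycle of the given class. He asks whether $\mathrm{mob}(H^c)=H^n$ for ample $H$ (Question 6.1 in the arXiv version). He settles divisors on smooth varieties and proves the inequality $\ge$. His computation of weighted mobility gives $\mathrm{mob}(H^c)\le n!\,H^n$.

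Lehmann and Xiao (2019) prove bounds with the same factor $n!$ for all curve classes, and conjecture that the lower one is exact. Chen, Lazarsfeld and Moretti (2026) also study families of curves through many general points. We know of no published determination of the exact constant for $2\le c<n$.

Several ingredients of our proof have earlier sources:

- Counting initial forms along a subvariety with positive normal bundle goes back to Hartshorne (1968) and is central in Bost (2001).
- Lemma 3.2 and the passage from (1) to (2) follow the Grauert–Mülich and Le Potier–Simpson arguments (Huybrechts and Lehn, 2010).
- Serrano (1987) and Paoletti (1995) extend maps of small degree from divisors. Lemma 4.1 treats arbitrary codimension by interpolating and factoring, a method familiar from list decoding (Guruswami and Sudan, 1999).
- The comparison of volume and dimension in Lemma 4.4 is in the spirit of the Clifford–Severi inequality (Barja, 2015).

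## 7. Application to Vanishing Components

We now show that VCA attains the bound, and we pass from $\mathbb P^n$ to arbitrary $U$. Let $h_U$ be the Hilbert function of $U$, and let $t$ be least with $h_U(t)\ge m+c$. Then $t=(n!\,m/\Delta)^{1/n}+O(1)$.

**Theorem 7.1.** *We have $d_c(U,m)\le\Delta t^c$. Moreover, draw $m$ points independently from a distribution on $U\cap\mathbb R^N$ that gives measure zero to every proper algebraic subset of $U$. Let $V^t$ be the vanishing components found by VCA, with tolerance zero, in its first $t$ rounds. With probability one, $c$ general linear combinations of $V^t$ cut out in $U\cap\mathbb C^N$ a fit of pure codimension $c$ and degree at most $\Delta t^c$.*

*Proof.* Embed $U$ by forms of degree $t$. A general linear section of codimension $c$ spans its linear space, so that space is spanned by $h_U(t)-c\ge m$ points of $U$. Being independent and spanning a space that meets $U$ properly is an open condition on the points. Hence $m$ general points lie on $c$ forms of degree $t$ that intersect properly on $U$. Bézout's theorem gives the first claim.

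The random sample is general with probability one. By Lemma 5.3 of Livni et al. (2013), a polynomial of degree at most $t$ is a combination of non-vanishing components plus an element of the ideal $(V^t)$. The non-vanishing components are orthonormal on the sample. So if the polynomial vanishes on the sample, it lies in $(V^t)$.

Thus the common zeros of $V^t$ have codimension at least $c$ in $U\cap\mathbb C^N$. It follows that $c$ general combinations of $V^t$ intersect properly there, and Bézout's theorem bounds the degree. □

*Proof of Theorem 2.1.* Theorem 7.1 gives the upper bound.

For the lower bounds, first let $U=\mathbb P^n$ and $d=d_c(U,m)$. Assign each of $m$ general points to an irreducible component of a fit. There are finitely many choices of assignment and component degrees $D_i$, and each occurs on a constructible set. So one choice occurs generically. Apply Theorem 5.1 to each component. Since $n-1\ge c$,
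$$m\le\sum_i\Big(D_i^{n/c}/n!+O\big(D_i^{(n-1)/c}\big)\Big)\le d^{n/c}/n!+O\big(d^{(n-1)/c}\big).$$
Thus $d^{1/c}\ge(n!\,m)^{1/n}-O(1)$. Using (2) instead gives part 2.

For arbitrary $U$ it remains to show that
$$d_c(U,\Delta m')\ge\Delta\,d_c(\mathbb P^n,m').$$
Let $\pi:U\to\mathbb P^n$ be a general linear projection. It is finite of degree $\Delta$. Choose affine coordinates in which it splits into $\Delta$ sheets over the unit ball. Fix general points $p_1,\dots,p_{m'}\in\mathbb C^n$. For small $\lambda>0$, lift the points $\lambda p_i$ to all sheets. Fit the lifts by a cycle $Z_\lambda$ of degree at most $d_c(U,\Delta m')$.

Over the ball, $\pi_*Z_\lambda$ is a sum of $\Delta$ effective analytic cycles, one from each sheet, and each passes through every $\lambda p_i$. Dilate by $1/\lambda$. The dilates of $\pi_*Z_\lambda$ have bounded degree, so all these cycles have locally bounded volume.

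Bishop's compactness theorem says that such a sequence has a subsequence converging to an effective analytic cycle, with convergence of supports (Chirka, 1989, §§15–16). Letting $\lambda\to0$, we obtain $\Delta$ cycles on $\mathbb C^n$, each passing through every $p_i$. Their sum is the affine part of an algebraic cycle of degree at most $d_c(U,\Delta m')$. Each is therefore algebraic, and each has degree at least $d_c(\mathbb P^n,m')$. □

**Corollary 7.2.** *Let $H$ be ample on an irreducible complex projective variety of dimension $n$, and let $1\le c<n$. Then $\mathrm{mob}(H^c)\le\frac{n!}{(n-c)!}H^n$. If $n\ge Kc^8$, then $\mathrm{mob}(H^c)=H^n$.*

*Proof.* Embed the variety by a very ample multiple $aH$, so that $\Delta=a^nH^n$. A cycle of class $sH^c$ has degree $sa^{-c}\Delta$. Theorem 2.1 gives both upper bounds. The lower bound is Lehmann's. □

## 8. Discussion

VCA minimizes the degrees of individual equations using only linear algebra. We have shown that, for general data and small codimension, this also asymptotically minimizes the degree of the fitted variety among all algebraic sets of that codimension. A fit of degree below $d_c(U,m)$ therefore certifies that the sample is not in general position on $U$.

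The result resembles Hartshorne's (1974) conjecture that smooth varieties of small codimension are complete intersections. Here the ability to pass through many general points takes the place of smoothness.

The theorem concerns exact fits and large samples, and we have not optimized $K$ or the exponent $8$. Our proof of the exact constant does not cover large codimension, including Perrin's case of curves in $\mathbb P^3$. There the weights in (1) no longer favor high twists strongly enough, and the method gives only part 2 of Theorem 2.1.
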